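# Privacy Amplification by Synthetic Data Release Depends on the Latent Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Pierquin et al. (2026) proved that a noisy linear generator of width $d$ amplifies privacy under unlimited synthetic data release when its parameter norm $R$ satisfies $R^2\ll d$. Their latent inputs are Gaussian. We determine what happens for other i.i.d. inputs, such as uniform or truncated Gaussian ones. For symmetric non-Gaussian inputs, amplification under unlimited release has a sharp threshold at $R^2=2\log d$. For asymmetric inputs, there is no worst-case amplification at all. We then find how many records it takes for these effects to appear. We obtain the exponent of the amplification factor at every polynomial release size, and a critical size at which this factor jumps from 0 to 1. For bounded parameters, we give an exact first-order formula: *the privacy loss is a staircase, with steps at $d,d^3,d^5,\dots$ records*. The plateau known for Gaussian inputs is its first step.

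## 1 Introduction

Synthetic records drawn from a differentially private model are at least as private as the model (Dwork and Roth, 2014). They can be more private when the model and its latent inputs stay hidden. Pierquin et al. (2025) proved this for small releases from a linear generator. Pierquin et al. (2026) extended it to releases of any size, by showing that infinitely many records reveal only the Gram matrix of the weights.

Both amplification results assume Gaussian latent inputs. Other choices are common: DCGAN uses uniform inputs (Radford et al., 2016), and the truncation trick resamples large Gaussian coordinates (Brock et al., 2019). The choice does not affect the post-processing guarantee. It also barely affects a single record of a wide linear generator, which is nearly Gaussian in any case. *Does the latent distribution matter for privacy, and if so, after how many records?*

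We answer both parts of this question.

- **Unlimited release.** The privacy loss depends on the latent law only through whether it is Gaussian, symmetric non-Gaussian, or asymmetric. In the second case we find a sharp threshold at $R=\sqrt{2\log d}$ and the exact exponent below it. In the third there is no worst-case amplification (Theorem 5.2).
- **A Fisher information bound.** The positive part rests on a non-asymptotic bound for a Gaussian matrix with arbitrary mean, observed up to signed row permutations (Theorem 5.1).
- **Finite release.** We determine the exponent of the amplification factor for polynomially many records (Theorem 6.1). For bounded parameters we also determine the leading constant of the privacy loss (Theorem 6.2).

The proofs are in the Appendix.

One consequence concerns auditing. **A plateau in the measured privacy loss need not be its limit.** With uniform inputs and $R^2=\sqrt d$, the amplification factor tends to 0 for $n\ll d^{5/2}$ records and to 1 for $n\gg d^{5/2}$. With Gaussian inputs it tends to 0 for every $n$.

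## 2 Setting and Overview of the Results

**Linear generators.** A *latent law* $\mu$ is a law on $\mathbb R$ with mean 0, variance 1, a bounded density, and $\int e^{c|z|}d\mu(z)<\infty$ for some $c>0$. Its cumulants are denoted $\kappa_m$, and $\mathcal K=\{m\ge2:\kappa_m\neq0\}$.

**Definition 2.1 (Linear generation from i.i.d. inputs).** For $v\in\mathbb R^{d\times k}$, let $V=v+N$, where $N$ has i.i.d. standard normal entries. Independently, let $Z\in\mathbb R^{n\times d}$ have i.i.d. entries of law $\mu$, with $1\le n\le\infty$. The release is $ZV$.

For the parameter $w$ of an adjacent dataset we write $W=w+N$. Privacy is measured by the Rényi divergence $D_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$ (Mironov, 2017). At sensitivity $\Delta$, releasing the weights costs $\alpha\Delta^2/2$.

**Definition 2.2 (Worst-case amplification factor).**
$$\eta_n(R)=\frac{2}{\alpha\Delta^2}\sup\big\{D_\alpha(ZV,ZW):\ \|v\|_F,\|w\|_F\le R,\ \|v-w\|_F\le\Delta\big\}\in[0,1].$$

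Our lower bounds use two pairs. The *spike pair* is $v=Re_1e_1^\top$, $w=(R-\Delta)e_1e_1^\top$. The *flat pair* is $v=-w=\frac{\Delta}{2\sqrt d}\mathbf 1e_1^\top$.

**Conventions.** We fix $\alpha>1$, $\Delta>0$, $k$ and $\mu$, and assume $R\ge\max(1,\Delta)$. Limits are taken as $d\to\infty$. Constants $c,C>0$ depend only on fixed quantities. The variable $G$ is standard normal, and $\gamma$ is the standard Gaussian law on $\mathbb R^k$. The *power sums* of a matrix $X$ with rows $X_i$ are the symmetric tensors
$$p_m(X)=\sum_{i=1}^dX_i^{\otimes m},$$
so that $p_2(X)=X^\top X$. Tensors carry the Frobenius norm.

**Summary.** The table compares the three cases under unlimited release.

| Latent law | What the release reveals | When $\eta_\infty(R)\to0$ |
|---|---|---|
| Gaussian (Pierquin et al., 2026) | $V^\top V$ | $R^2=o(d)$ |
| Symmetric, non-Gaussian | rows of $V$, up to order and signs | $\sqrt{2\log d}-R\to\infty$ (sharp) |
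| Asymmetric | rows of $V$, up to order | never, since $\eta_\infty(R)=1$ |

For finite $n$, the release behaves like an observation of each $p_m(V)$, $m\in\mathcal K$, with sampling variance of order $d^m/n$. The privacy noise gives $p_m(V)$ a variance of order $d$. The two variances balance at $n\asymp d^{m-1}$, which produces the steps.

## 3 Relationship between Hellinger distance and Rényi divergences

We work with the Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, because it tolerates approximations in total variation. Recall that $H$ is a metric and decreases under post-processing. Its square is jointly convex, is subadditive over products, and satisfies $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$.

**Lemma 3.1.**

(a) *For any laws $P,Q$ and any statistic $T$ that is square integrable under both, put $\delta=\mathbb E_PT-\mathbb E_QT$. Then*
$$\delta^2\le2H^2(P,Q)\,(\mathbb E_PT^2+\mathbb E_QT^2),\qquad H^2(P,Q)\ge\frac{\delta^2}{2(\operatorname{Var}_PT+\operatorname{Var}_QT+\delta^2)}.$$

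(b) *Let $P,Q$ be obtained from $V,W$ by the same Markov kernel, with $\|v-w\|_F\le\Delta$. For every $\varepsilon\in(0,1)$,*
$$H^2(P,Q)\le D_\alpha(P,Q)\le C_{\alpha,\Delta,\varepsilon}\,H^2(P,Q)^{1-\varepsilon}.$$

By part (b), a Fisher information bound $I$ gives a Rényi bound of order $I^{1-\varepsilon}$. The criterion of Pierquin et al. (2026) gives $I^{1/2}$, which would halve the exponents below.

## 4 From Outputs to Shuffled Weights

Given $V$, the $m$-th cumulant tensor of a record is $\kappa_mp_m(V)$. Every nonzero cumulant therefore exposes a power sum.

Let $\mathcal G_\mu$ be the orthogonal group if $\mu$ is Gaussian, the group of signed permutation matrices if $\mu$ is symmetric and non-Gaussian, and the group of permutation matrices otherwise. Write $[V]$ for the orbit of $V$ under left multiplication by $\mathcal G_\mu$.

**Proposition 4.1.** *Every release is a post-processing of $[V]$, and the infinite release determines $[V]$ almost surely. As $n\to\infty$, $D_\alpha(ZV,ZW)$ increases to $D_\alpha([V],[W])$, which is its value at $n=\infty$.*

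The Gaussian case is due to Pierquin et al. (2026). The other cases are a form of the classical identifiability of independent component analysis (Kagan et al., 1973; Eriksson and Koivunen, 2004). Chen et al. (2020) used the same link between cumulants and power sums to test linear functions for sparsity. We use the proposition as a reduction: with non-Gaussian inputs, unlimited release is a shuffled Gaussian mechanism.

## 5 Privacy Amplification under Unlimited Release

The shuffled rows have arbitrary means, and all of them may change between adjacent datasets. Liew and Takahashi (2022) computed the Rényi divergence of the shuffled Gaussian mechanism for one nonzero mean against all zero means. Han and Niles-Weed (2024) allow heterogeneous components. They bound the squared total variation caused by changing one component by $O(1/d)$, with a constant depending on the family. To locate the threshold we need the precise dependence on $R$.

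Let $I(\theta)[U]$ be the Fisher information, in direction $U$, of $\theta+N$ observed up to signed row permutations.

**Theorem 5.1 (Fisher information of the signed shuffle).** *Let $\|\theta\|_F\le R$ and $M=d-1-R^2/2>0$. Put $\Psi(r)=\mathbb E\big[(G^2+2)\min\{1,e^{r^2/2+r|G|}/M\}\big]$. For every $k$,*
$$I(\theta)[U]\le\Big(\frac{200R^2}{M}+\Psi(R)+R^2\,\Psi(R/\sqrt2)\Big)\|U\|_F^2.$$

The proof starts from the variational formula of Pierquin et al. (2026). They continue with infinitesimal rotations, which a finite group does not have. We instead use transpositions of rows together with a Hoeffding decomposition.

**Theorem 5.2 (Amplification under unlimited release).**

(i) *If $\mu$ is asymmetric, then $\eta_\infty(R)=1$ for every $d$.*

(ii) *If $\mu$ is symmetric and non-Gaussian, then $\eta_\infty(R)\to0$ when $R-\sqrt{2\log d}\to-\infty$, and $\eta_\infty(R)\to1$ when $R-\sqrt{2\log d}\to+\infty$.*

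(iii) *In case (ii), if $R^2=2\rho\log d$ with $\rho\in(0,1)$ fixed, then $\eta_\infty(R)=d^{-g(\rho)+o(1)}$, where*
$$g(\rho)=\begin{cases}1-2\rho,&\rho\le1/3,\\ (1-\rho)^2/(4\rho),&\rho\ge1/3.\end{cases}$$

The upper bounds hold for every release size and do not depend on $k$. The threshold is the classical level at which one entry stands out from $d$ Gaussian entries. In particular, truncating the coordinates of a Gaussian input at any fixed level lowers the admissible $R^2$ from $o(d)$ to $2\log d$.

## 6 Privacy Amplification under Finite Release

### 6.1 The critical release size

Define
$$s_m=R^{2(m-1)}+d\,\mathbf 1_{\{m\text{ odd}\}},\qquad B=\max_{m\in\mathcal K}\frac{s_m}{d+d^m/n}.$$
Up to constants, $s_m$ is the largest squared shift of $p_m$ between adjacent datasets. The denominator adds the two variances described in Section 2.

**Theorem 6.1 (Amplification at polynomial release sizes).** *Fix $A\ge1$ and $\varepsilon\in(0,1)$. If $n\le d^A$, $R^2\le d^{1-\varepsilon}$ and $d$ is large, then*
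$$c\min\{1,B\}\le\eta_n(R)\le C\,B^{1-\varepsilon}.$$
*Moreover, $\eta_n(R)\to1$ if $B\to\infty$.*

The lower bounds come from attacks that compute a single empirical cumulant. The upper bound shows that no attack achieves a better exponent.

**Corollary 6.1.** *Let $\mu$ be symmetric and non-Gaussian. Let $R^2=d^b$, with $b\in(0,1)$ and $1+1/b\notin\mathcal K$. Let $m_b$ be the smallest element of $\mathcal K$ above $1+1/b$, and put*
$$n^*=d\,(d/R^2)^{m_b-1}.$$
*Then $\eta_n(R)\to0$ if $n/n^*\to0$, and $\eta_n(R)\to1$ if $n/n^*\to\infty$.*

For uniform inputs and $b>1/3$, this gives $n^*=d^4/R^6$. Skewed inputs lose amplification even when $R$ is bounded. In that case, if $\kappa_3\ne0$, Theorem 6.1 shows that $\eta_n(R)\to0$ exactly when $n=o(d^2)$.

### 6.2 The privacy staircase

**Theorem 6.2 (Exact first-order privacy loss).** *Let $\mu$ be symmetric with all even cumulants nonzero, and fix $R$. Uniformly over $1\le n\le\infty$ and $\|v\|_F,\|w\|_F\le R$,*
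$$D_\alpha(ZV,ZW)=\frac{\alpha}{2d}\sum_{m=2,4,6,\dots}\omega_m\,\frac{\|p_m(v)-p_m(w)\|^2}{m!}+o\Big(\frac1d\Big),\qquad\omega_m=\frac{n\kappa_m^2}{n\kappa_m^2+d^{m-1}},$$
*with $\omega_m=1$ when $n=\infty$.*

The hypothesis holds for the Laplace law. It also holds for the uniform law, whose even cumulants are nonzero multiples of Bernoulli numbers. The term $m=2$ involves only the Gram matrices and does not depend on $\mu$. For the later steps, $\mu$ sets the location and the parameters set the height.

For example, take the spike pair with $R=2$, $\Delta=1$ and $\alpha=2$. The $m$-th step has height $(2^m-1)^2/m!$, which gives the following limits to one decimal place.

| Release size | $n\ll d$ | $d\ll n\ll d^3$ | $d^3\ll n\ll d^5$ | $d^5\ll n\ll d^7$ | $n=\infty$ |
|---|---|---|---|---|---|
| $\lim d\,D_2(ZV,ZW)$ | 0 | 4.5 | 13.9 | 19.4 | 21.3 |

Attenuation factors of the same shape as $\omega_m$ appear in Min and Shen (2026). They study regular models of fixed dimension trained by noisy SGD, as the training set grows. Here the model dimension grows, which separates the factors into infinitely many scales.

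## 7 Conclusion and limitations

The latent law affects the privacy of a synthetic data release. Among the laws considered here, only the Gaussian keeps the worst-case amplification factor small under unlimited release when $R^2\gg\log d$. For the others, the cumulants determine how many records can be released.

Our results concern linear generators with output perturbation. Section 6 takes $k$ fixed, and its error terms are not explicit. Worst-case statements range over all pairs allowed by $R$ and $\Delta$, which a particular training algorithm may not reach. We do not determine the critical release size when $\log d\ll R^2\le d^{o(1)}$. For symmetric non-Gaussian laws, Theorem 6.1 shows that it is superpolynomial there.

# Appendix

## A Proof of Lemma 3.1

(a) Factor $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$ and apply Cauchy–Schwarz. For the second inequality, replace $T$ by $T-\mathbb E_QT$.

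(b) First, $D_\alpha\ge D_{1/2}=-2\log(1-H^2/2)\ge H^2$.

For the upper bound, let $\Lambda=dP/dQ$. For $x\ge0$,
$$x^\alpha-1-\alpha(x-1)\le C_\alpha(\sqrt x-1)^2(1+x)^{\alpha-1},$$
because the ratio of the two sides has finite limits at $1$ and at infinity. Hölder's inequality and $(\sqrt x-1)^2\le1+x$ then give
$$(\alpha-1)D_\alpha\le\mathbb E_Q\Lambda^\alpha-1\le C_\alpha(H^2)^{1-\varepsilon}\,\mathbb E_Q\big[(1+\Lambda)^{1+(\alpha-1)/\varepsilon}\big]^\varepsilon.$$
By post-processing, $\mathbb E_Q\Lambda^q\le e^{q(q-1)\Delta^2/2}$ for all $q\ge1$, so the last factor is bounded. ∎

We also use that $D_\alpha$ is jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014). This gives the following criterion.

> **(★)** If, for some admissible pairs, a statistic of the release converges in law to $\mathcal N(0,1)$ under $v$ and to $\mathcal N(-\Delta,1)$ under $w$, then $\eta_n(R)\to1$.

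## B Proof of Proposition 4.1

The law of a row of $Z$ is $\mathcal G_\mu$-invariant, so the law of the release given $V$ depends only on $[V]$.

Conversely, by the law of large numbers, the infinite release almost surely determines all moments of a record given $V$. It therefore determines $p_m(V)$ for every $m\in\mathcal K$. This settles the Gaussian case.

Let $\mu$ be non-Gaussian. We claim that $\mathcal K$ contains infinitely many even integers. We use two classical theorems (Lukacs, 1970):

- Marcinkiewicz: a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian.
- Cramér: independent summands of a Gaussian variable are Gaussian.

If the claim failed, the difference of two independent draws from $\mu$ would have finitely many nonzero cumulants. Its characteristic function is analytic in a strip, so it would equal $\exp(\text{polynomial})$ on all of $\mathbb R$. The two theorems would then make $\mu$ Gaussian.

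For each $t\in\mathbb R^k$, we thus know $\sum_i|\langle t,V_i\rangle|^m$ for arbitrarily large $m$. Letting $m\to\infty$ gives the largest $|\langle t,V_i\rangle|$ and its multiplicity, and by induction the whole multiset. By the Cramér–Wold theorem, this determines $\sum_i(\delta_{V_i}+\delta_{-V_i})$, which settles the symmetric case.

If $\mu$ is asymmetric, analyticity shows that some odd $m$ lies in $\mathcal K$. Almost surely the $2^d$ tensors $\sum_i\pm V_i^{\otimes m}$ are distinct, so $p_m(V)$ determines the signs. These reconstructions are measurable, since they invert injective Borel maps.

Finally, the likelihood ratios of the first $n$ records form a martingale bounded in $L^\alpha$. This gives the monotone convergence. ∎

## C Privacy amplification under unlimited release

For $a\in\mathbb R^k$, the law $\frac12\mathcal N(a,I_k)+\frac12\mathcal N(-a,I_k)$ has $\gamma$-density
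$$\ell_a(x)=e^{-|a|^2/2}\cosh\langle a,x\rangle\ge e^{-|a|^2/2}.$$
This lower bound plays the role of a privacy blanket (Balle et al., 2019).

### C.1 Proof of Theorem 5.1

Let $X=\theta+N$. The score is the conditional expectation of $\langle U,N\rangle$ given the orbit. Hence $I(\theta)[U]=\sup_F\mathbb E[F\langle U,N\rangle]^2$, over invariant functions $F=F(X)$ with mean 0 and variance 1. Put $b_i=\mathbb E[FN_i]$. By Cauchy–Schwarz, it suffices to bound $\sum_i|b_i|^2$.

**Step 1: transpositions.** Fix $i$, and write $\ell=\ell_{\theta_i}$ and $r=|\theta_i|$. By integrating out the other rows, define
$$f(x)=\mathbb E[F\mid X_i=x],\qquad u_j(x,y)=\mathbb E[F\mid X_i=x,X_j=y]-f(x)\quad(j\ne i).$$
The variables $f(X_i)$ and $u_j(X_i,X_j)$ are mutually orthogonal projections of $F$. Therefore
$$\mathbb Ef^2+\sum_{j\ne i}\mathbb Eu_j^2\le1.$$

These functions are even in each argument. Since $F$ is unchanged when rows $i$ and $j$ are swapped,
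$$u_j(y,x)-u_j(x,y)=f(x)-f(y).$$
We use the lower bound on $\ell_{\theta_j}$, symmetrize in $(x,y)$, and apply $pa^2+qb^2\ge\frac{pq}{p+q}(a-b)^2$:
$$\begin{aligned}\mathbb Eu_j^2&\ge\frac{e^{-|\theta_j|^2/2}}2\iint\big[u_j(x,y)^2\ell(x)+u_j(y,x)^2\ell(y)\big]\,d\gamma\,d\gamma\\&\ge\frac{e^{-|\theta_j|^2/2}}2\iint(f(x)-f(y))^2\frac{\ell(x)\ell(y)}{\ell(x)+\ell(y)}\,d\gamma\,d\gamma.\end{aligned}$$
Also $\sum_{j\ne i}e^{-|\theta_j|^2/2}\ge M$.

From now on, functions are evaluated at $X_i$, and primes denote evaluation at an independent copy. Summing over $j$ gives
$$\tfrac12\,\mathbb E\Big[(f-f')^2\Big(1+\frac M{\ell+\ell'}\Big)\Big]\le1.$$
For any centered $s=s(X_i)$ we have $\mathbb E[Fs]=\frac12\mathbb E[(f-f')(s-s')]$. By Cauchy–Schwarz and the subadditivity of $x\mapsto x/(M+x)$,
$$\mathbb E[Fs]^2\le\tfrac12\,\mathbb E\Big[(s-s')^2\frac{\ell+\ell'}{M+\ell+\ell'}\Big]\le\mathbb E\big[(s^2+\mathbb Es^2)\min\{1,\ell/M\}\big].\tag{1}$$

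**Step 2: rows with $r>1$.** Let $e$ be a unit vector along $b_i$. Take $s=\langle e,N_i\rangle$ and $G=\langle\theta_i,N_i\rangle/r$. Then $\mathbb E[s^2\mid G]\le G^2+1$ and $\ell\le e^{r^2/2+r|G|}$. So (1) gives $|b_i|^2\le\Psi(r)$.

There are at most $R^2$ such rows, and all but the largest have $r\le R/\sqrt2$. Since $\Psi$ is nondecreasing, together they contribute at most $\Psi(R)+R^2\Psi(R/\sqrt2)$.

**Step 3: rows with $r\le1$.** Since $f$ is even, we may replace $\langle e,N_i\rangle$ by its conditional expectation given $\{\pm X_i\}$, which is
$$s=\langle e,X_i\rangle\tanh\langle\theta_i,X_i\rangle-\langle e,\theta_i\rangle.$$
From $|\tanh x|\le|x|$ and $\mathbb E(1+G)^8=764$, we get $\|s\|_4\le(764^{1/4}+1)r\le6.3r$. Also
$$\mathbb E\ell^2=\tfrac12\big(e^{-r^2}+e^{r^2}\cosh2r^2\big)\le2.4^2.$$
So (1) gives $|b_i|^2\le2\|s\|_4^2\|\ell\|_2/M\le200r^2/M$. Together these rows contribute at most $200R^2/M$. ∎

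### C.2 Proof of Theorem 5.2

By Proposition 4.1, we may work with the orbit of the weight matrix $X$, which is $V$ or $W$.

**Part (i).** For the flat pair, the permutation-invariant statistic $d^{-1/2}\sum_iX_{i1}$ has law $\mathcal N(\pm\Delta/2,1)$. It attains the divergence $\alpha\Delta^2/2$.

**Upper bounds in (ii) and (iii).** Along the segment from $w$ to $v$, the square root of the density moves in $L^2$ at speed $\frac12\sqrt{I}$. Hence
$$H^2([V],[W])\le\frac{\Delta^2}4\Big(\frac{200R^2}M+\Psi(R)+R^2\Psi(R/\sqrt2)\Big).\tag{2}$$
For $\beta\in[0,1]$, the inequality $\min\{1,x\}\le x^\beta$ gives
$$\Psi(r)\le2(3+\beta^2r^2)\,M^{-\beta}e^{\beta(1+\beta)r^2/2}.\tag{3}$$

In (iii), take $\beta=\min\{1,(1-\rho)/(2\rho)\}$. Then (2) is at most $d^{-g(\rho)+o(1)}$. Lemma 3.1(b), with $\varepsilon$ arbitrarily small, transfers this bound to $\eta_\infty$.

For the first claim of (ii), monotonicity in $R$ lets us assume $R\ge\frac12\sqrt{2\log d}$. Then $x=\sqrt{2\log M}-R$ tends to infinity and is at most $R$. With $\beta=x/R$, (3) gives $\Psi(R)\le2(3+x^2)e^{-x^2/2}\to0$. With $\beta=1/2$, it gives $\Psi(R/\sqrt2)\le d^{-1/8+o(1)}$. So (2) tends to 0, and so does $\eta_\infty$.

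**Lower bounds in (ii) and (iii).** Use the spike pair. With probability tending to 1, $\max_{i\ge2}|N_{i1}|\le\sqrt{2\log d}$. If $R-\sqrt{2\log d}\to\infty$, then (★) applies to $\max_i|X_{i1}|-R$. This completes (ii).

For (iii), take again $\beta=\min\{1,(1-\rho)/(2\rho)\}$, and let
$$T=\#\{i:|X_{i1}|>(1+\beta)R\}.$$
Gaussian tail estimates show that its two means differ by $\delta=d^{-\beta^2\rho+o(1)}$. Both variances, and also $\delta^2$, are at most
$$d^{-\beta^2\rho+o(1)}+d^{1-(1+\beta)^2\rho+o(1)}.$$
The second exponent is at least the first, because $(1+2\beta)\rho\le1$. Lemma 3.1 gives
$$D_\alpha([V],[W])\ge d^{-2\beta^2\rho-1+(1+\beta)^2\rho+o(1)}=d^{-g(\rho)+o(1)}.\qquad∎$$

## D Privacy amplification under finite release

In this section $n\le d^A$, $\zeta=d^{-\varepsilon/4}$, and $L$ is a sufficiently large constant. Let $\mathcal E$ be the space of tuples $(\lambda_m)_{2\le m\le L}$, where $\lambda_m$ is a symmetric tensor of order $m$ on $\mathbb R^k$. Give it the norm $|\lambda|_*^2=\sum_m\|\lambda_m\|^2/m!$.

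For a matrix $X$, define $\lambda(X)\in\mathcal E$ by
$$\lambda_2=p_2(X)/d-I_k,\qquad\lambda_m=\kappa_md^{-m/2}p_m(X)\quad(m\ge3).$$
These are the cumulants of a record divided by $\sqrt d$, minus those of $\gamma$.

The Hermite tensors are defined by $e^{\langle t,y\rangle-|t|^2/2}=\sum_m\langle t^{\otimes m},\mathrm{He}_m(y)\rangle/m!$. Different orders are orthogonal under $\gamma$, and $\mathbb E_\gamma\langle T,\mathrm{He}_m\rangle^2=m!\,\|T\|^2$ for symmetric $T$.

### D.1 Four lemmas

The first lemma replaces the release by one that depends on finitely many power sums. It is an Edgeworth expansion (see Bhattacharya and Ranga Rao, 1976), which we prove in the form we need.

**Lemma D.1.** *For every sufficiently large constant $L$, there are probability densities $(q_\lambda)_{\lambda\in\mathcal E}$ on $\mathbb R^k$, depending on $d$, with the following properties.*

(a) *Uniformly in $\lambda,\lambda'$, we have $H(q_\lambda,q_{\lambda'})\le(\frac12+o(1))\,|\lambda-\lambda'|_*$.*

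(b) *Let $X=\theta+N$ with $\|\theta\|_F^2\le2d^{1-\varepsilon}$. Given $X$, let $\tilde Y$ have law $q_{\lambda(X)}^{\otimes n}$. Then $(X,ZX/\sqrt d)$ and $(X,\tilde Y)$ are at total variation distance $O(d^{-3})$.*

*Proof.* **Regular matrices.** Split the rows of $X$ into $\lfloor d/k\rfloor$ square blocks, ignoring leftover rows. Call a block *good* if its smallest singular value is at least 1. Call $X$ *regular* if

- $\max_i|X_i|\le\zeta\sqrt d$,
- $\|\lambda_2(X)\|\le\zeta$, and
- at least $cd$ blocks are good.

By Gaussian and chi-squared tail bounds, the first two conditions fail with probability smaller than any power of $d$. The same holds for the third. Indeed, all but $o(d)$ blocks have a mean of norm at most 1, and these are independently good with probability bounded below.

For regular $X$, put $a_i=X_i/\sqrt d$. Then $\sum_i|a_i|^m\le2k\zeta^{m-2}$ for $m\ge2$, so $|\lambda(X)|_*\le C_1\zeta$ for a constant $C_1$.

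**Construction and part (a).** Let $\Gamma_\lambda(t)=\sum_m\mathrm i^m\langle\lambda_m,t^{\otimes m}\rangle/m!$, and let $\varphi$ be the density of $\gamma$. Define $Q_\lambda$ by requiring that $\varphi(1+Q_\lambda)$ have Fourier transform
$$e^{-|t|^2/2}\sum_{j=0}^L\Gamma_\lambda(t)^j/j!.$$
Then $Q_\lambda(y)$ is a real polynomial in $(\lambda,y)$ that vanishes at $\lambda=0$. Its part linear in $\lambda$ is $\sum_m\langle\lambda_m,\mathrm{He}_m\rangle/m!$, whose norm in $L^2(\gamma)$ is $|\lambda|_*$.

For $|\lambda|_*\le C_1\zeta$, we have $Q_\lambda=o(1)$ uniformly on $\mathbb B=\{|y|\le\log d\}$. Let $q_\lambda$ be proportional to $\varphi(1+Q_\lambda)\mathbf 1_{\mathbb B}$. For such $\lambda,\lambda'$, part (a) follows from three facts:

- $\|Q_\lambda-Q_{\lambda'}\|_{L^2(\gamma)}=(1+O(\zeta))|\lambda-\lambda'|_*$.
- On $\mathbb B$, $|\sqrt{1+Q_\lambda}-\sqrt{1+Q_{\lambda'}}|\le(\frac12+o(1))|Q_\lambda-Q_{\lambda'}|$.
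- Normalization is $(1+o(1))$-Lipschitz on vectors of $L^2$ of norm $1+o(1)$.

For all other $\lambda$, define $q_\lambda$ by first projecting onto the ball $|\lambda|_*\le C_1\zeta$. The projection is 1-Lipschitz, so (a) holds everywhere.

**Part (b).** Fix a regular $X$. A normalized record has characteristic function $\prod_i\hat\mu(\langle t,a_i\rangle)$. For $|t|\le\log d$, Taylor's formula shows that its logarithm is
$$-|t|^2/2+\Gamma_{\lambda(X)}(t)+O(\zeta^{L-1}\log^{L+1}d).$$
In this range $\Gamma_{\lambda(X)}(t)=O(\zeta\log^Ld)$. So the characteristic function differs from the transform of $\varphi(1+Q_{\lambda(X)})$ by $O(\zeta^{L-1}\log^Cd)$.

Now let $|t|>\log d$. Since $\mu$ has a bounded density and unit variance, $\hat\mu\in L^2$ and $|\hat\mu(x)|\le e^{-c\min(x^2,1)}$. Each good block has a row with $|\langle t,a_i\rangle|\ge|t|/\sqrt{kd}$, so its factor in the product has modulus at most $e^{-c\log^2d/d}$. By a change of variables, this factor also has squared $L^2$ norm at most $Cd^{k/2}$.

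Apply Cauchy–Schwarz to two good blocks and the pointwise bound to the others. The modulus of the characteristic function then has integral at most $Cd^{k/2}e^{-c\log^2d}$ over $|t|>\log d$. The transform of $\varphi(1+Q_{\lambda(X)})$ satisfies the same bound.

By Fourier inversion, the density of the record is uniformly within $O(\zeta^{L-1}\log^Cd)$ of $\varphi(1+Q_{\lambda(X)})$. The latter has integral 1, and its absolute value has integral $O(e^{-c\log^2d})$ outside $\mathbb B$. So the record is within total variation $O(\zeta^{L-1}\log^{C}d)$ of $q_{\lambda(X)}$. For large $L$ this is $O(d^{-A-3})$. Summing over the $n$ records and adding the probability that $X$ is not regular proves (b). ∎

The second lemma shows that noisy rows hide shifts of the power sums. It uses the splitting method, as in Bally and Caramellino (2016).

**Lemma D.2.** *Let $\mathbf m(x)=(x^{\otimes m})_{2\le m\le L}$ and $S=\sum_{i\in J}\mathbf m(\theta_i+N_i)$. Suppose that at least $d/4$ indices of $J$ have $|\theta_i|\le1$. Then, for all $h\in\mathcal E$,*
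$$H^2(S,S+h)\le C|h|_*^2/d+Ce^{-cd}.$$

*Proof.* No nonzero linear functional of $\mathbf m(x)$ is constant in $x$, so the ranges of the derivatives $D\mathbf m(x)$ span $\mathcal E$. Hence, for some constant $r$, the map $(x_1,\dots,x_r)\mapsto\sum_j\mathbf m(x_j)$ is a submersion at some point. Near that point, the Gaussian densities with $|\theta_i|\le1$ are uniformly bounded below.

By the implicit function theorem, the sum over any $r$ such rows has law at least $c\nu$. Here $\nu$ is a fixed law with density $\chi^2$, for a smooth compactly supported function $\chi$. In particular $H^2(\nu,\nu+h)\le C|h|_*^2$.

Form $\lfloor d/(4r)\rfloor$ disjoint groups of such rows. Independently, each group sum is a draw from $\nu$ with probability $c$. Outside an event of probability $Ce^{-cd}$, the number $K$ of these draws is at least $cd$.

Condition on which groups they are and on all other summands, and shift each of the $K$ draws by $h/K$. The squared Hellinger distance is at most $CK|h/K|_*^2\le C|h|_*^2/d$. Joint convexity completes the proof. ∎

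**Lemma D.3.** *Fix $m\ge2$. Each entry of $p_m(\theta+N)$ has variance at most $C(d+\|\theta\|_F^{2(m-1)})$. If $\|v\|_F,\|w\|_F\le\sqrt2R$ and $\|v-w\|_F\le\Delta$, then*
$$\mathbb E\|p_m(v+N)-p_m(w+N)\|^2\le Cs_m.$$

*Proof.* The rows are independent. Row $i$ contributes variance at most $C(1+|\theta_i|^{2(m-1)})$ to $p_m(\theta+N)$, and at most $C|v_i-w_i|^2R^{2(m-1)}$ to the difference.

It remains to bound the mean of the difference. The polynomial $x\mapsto\mathbb E(x+N_1)^{\otimes m}$ has degree $m$ and the parity of $m$. So for $|x|\le\sqrt2R$, its derivative has norm at most $C(\mathbf 1_{\{m\text{ odd}\}}+|x|R^{m-2})$. By Cauchy–Schwarz, the mean has norm at most
$$C\sum_i|v_i-w_i|\big(\mathbf 1_{\{m\text{ odd}\}}+(|v_i|+|w_i|)R^{m-2}\big)\le C\sqrt{s_m}.\qquad∎$$

**Lemma D.4.** *Fix $m\in\mathcal K$, and let $n$ be arbitrary subject to $n\ge m$ when $m>2$. Let $X=\theta+N$ with $\|\theta\|_F^2\le d$. There is a statistic $\hat p_m$ of $ZX$ such that*
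$$\mathbb E[\hat p_m\mid X]=p_m(X),\qquad\mathbb E\|\hat p_m-p_m(X)\|^2\le Cd^m/n.$$
*If $\theta=0$ and $n\to\infty$, then for symmetric $T$,*
$$\mathbb E\langle T,\hat p_m-p_m(X)\rangle^2=(m!+o(1))\,\|T\|^2\,\frac{d^m}{n\kappa_m^2}.$$

*Proof.* The $m$-th cumulant tensor has an unbiased estimator that is a U-statistic with a polynomial kernel in $m$ observations (Fisher's $k$-statistic). For $m=2$, use the empirical second moment instead. Apply this estimator to the records divided by $\sqrt d$, and multiply by $d^{m/2}/\kappa_m$.

Given $X$, the $q$-th absolute moment of a normalized record is at most $C_q(\|X\|_F/\sqrt d)^q$. So the kernel has a bounded second moment.

By Hoeffding (1948), the conditional variance of the U-statistic is at most $m/n$ times that of the kernel. This proves the first bound. It also equals $1/n$ times the variance of the influence function, up to $O(n^{-2})$ times the variance of the kernel.

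The variance of the influence function is a polynomial in the cumulants of the normalized record. When $\theta=0$, these converge in every $L^q$ to the cumulants of $\gamma$. At $\gamma$, the influence function of the cumulant generating function is $e^{\langle t,y\rangle-|t|^2/2}-1$, so that of the $m$-th cumulant is $\mathrm{He}_m(y)$. This gives the constant $m!$. ∎

### D.2 Proof of Theorem 6.1 and Corollary 6.1

The term $m=2$ gives $B\ge1/(2d^2)$, and the $m$-th term is at most $2d^{A-\varepsilon(m-1)}$. So for large $L$, the maximum defining $B$ is attained at some $m\le L$.

**Upper bound.** By Lemma 3.1(b), it suffices to prove $H^2(ZV,ZW)\le CB$.

Apply the triangle inequality through the matrix that takes its first $\lfloor d/2\rfloor$ rows from $v$ and its other rows from $w$. We may then assume that $v$ and $w$ have norm at most $\sqrt2R$ and agree on a set $J$ of at least $\lfloor d/2\rfloor$ rows. At least $d/4$ of these rows have norm at most 1.

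By Lemma D.1(b), we may replace the normalized releases by draws from $q_\lambda^{\otimes n}$. The cost in $H^2$ is a constant factor and an additive $O(d^{-3})=O(B)$.

Condition on the rows of $N$ outside $J$. The power sums of $W$ and $V$ are then $a+S$ and $a+S+h$. Here $S$ is as in Lemma D.2, while $a$ and $h=(p_m(V)-p_m(W))_m$ are fixed.

Let $h'$ consist of the components of $h$ with $m\in\mathcal K$ and $d^{m-1}\le n$. We pass from one release to the other in two moves.

- Replace $a+S$ by $a+S+h'$. By Lemma D.2 and post-processing, the squared Hellinger distance is at most $C|h'|_*^2/d+Ce^{-cd}$.
- Replace $a+S+h'$ by $a+S+h$. Components with $m\notin\mathcal K$ do not affect $\lambda$. Conditioning on $S$ and using Lemma D.1(a), the squared Hellinger distance is at most $Cn\sum\|h_m\|^2/d^m$, summed over $m\in\mathcal K$ with $d^{m-1}>n$.

Average over the conditioning and apply Lemma D.3:
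$$H^2(ZV,ZW)\le C\sum_{m\in\mathcal K,\,m\le L}s_m\min\Big\{\frac1d,\frac n{d^m}\Big\}+Cd^{-3}\le CB.$$

**Lower bound.** Let $m$ attain the maximum. If $n<m$, the $m$-th term is at most $2nR^2/d^2$, which is at most four times the term of order 2. So we may assume that $m=2$ or $n\ge m$.

Let $T$ be the $(1,\dots,1)$ entry of $\hat p_m$. The polynomial $x\mapsto\mathbb E(x+G)^m$ is monic with nonnegative coefficients, and its linear coefficient is at least 1 when $m$ is odd. Together with Lemmas D.3 and D.4, this gives the following estimates.

- For the spike pair, the means of $T$ differ by at least $\Delta R^{m-1}$. The variances are at most $C(d+d^m/n+R^{2(m-1)})$.
- For the flat pair and odd $m$, the means differ by at least $\Delta\sqrt d$. The variances are at most $C(d+d^m/n)$.

Lemma 3.1 yields $\eta_n(R)\ge c\min\{1,B\}$.

**The case $B\to\infty$.** Passing to subsequences, we may assume that $R^{2(m-1)}\gg d+d^m/n$ for a fixed $m\in\mathcal K$. This forces $R\to\infty$ and $n\to\infty$. For the spike pair, with $X$ equal to $V$ or $W$,
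$$\frac{T-(d-1)\mathbb EG^m-R^m}{mR^{m-1}}=\frac{X_{11}^m-R^m}{mR^{m-1}}+o_P(1)=X_{11}-R+o_P(1).$$
So (★) applies. ∎

**Corollary 6.1.** The order $m_b$ exists by Appendix B. The terms of $B$ with $m<m_b$ are at most $R^{2(m-1)}/d\to0$. Those with $m\ge m_b$ are at most $n/n^*$. This proves the first claim.

If $n/n^*\to\infty$, the term $m=m_b$ tends to infinity. Since $\eta_n$ is nondecreasing in $n$, we may assume that $n$ is polynomial in $d$ and apply the theorem. ∎

## E Proof of Theorem 6.2

Sums over $m$ run over even $m\ge2$. Expectations are taken with $Y=ZN$, that is, at parameter zero. Define
$$\xi_m=\frac1{\sqrt{m!\,d}}\sum_{j=1}^d\mathrm{He}_m(N_j),\qquad a_m=\frac{p_m(v)-p_m(w)}{\sqrt{m!}},\qquad S=\sum_m\langle a_m,\xi_m\rangle.$$
The $\xi_m$ are centered and mutually uncorrelated, with identity covariance on symmetric tensors. Also $\|a_m\|\le2R^m/\sqrt{m!}$.

**Step 1: reduction to an estimation problem.** By invariance, the likelihood ratio of the release at $\theta$ against the release at 0 is $\Lambda_\theta=\mathbb E[\bar\Lambda_\theta\mid Y]$, where
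$$\bar\Lambda_\theta=\frac1{d!}\sum_\pi\prod_i\big(1+h_i(N_{\pi(i)})\big),\qquad h_i=\ell_{\theta_i}-1,$$
and $\pi$ runs over permutations. We expand this permanent, in the spirit of Han and Niles-Weed (2024).

Each $h_i$ is centered, with $\|h_i\|_2^2=\cosh(|\theta_i|^2)-1$. So $K=\sum_i\|h_i\|_2$ is bounded when $\|\theta\|_F$ is.

The term indexed by a set $J$ of $r$ factors is an average of $\binom dr$ orthogonal variables, one for each value of $\pi(J)$. Each has norm at most $\prod_{i\in J}\|h_i\|_2$. The terms with $r\ge2$ therefore have total norm at most
$$\sum_{r\ge2}(r/d)^{r/2}K^r/r!=O(1/d).$$
Since $\sum_ih_i=\sum_m\langle p_m(\theta),\mathrm{He}_m\rangle/m!$, we obtain
$$\|\bar\Lambda_\theta-1\|_2=O(d^{-1/2}),\qquad\|\bar\Lambda_v-\bar\Lambda_w-d^{-1/2}S\|_2=O(1/d).$$

For $q\ge2$, the Ornstein–Uhlenbeck operator with correlation $(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$ (Nelson, 1973). It maps $\bar\Lambda_{\sqrt{q-1}\,\theta}$ to $\bar\Lambda_\theta$. Hence $\|\Lambda_\theta-1\|_q=O(d^{-1/2})$ for every fixed $q$.

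By Jensen's inequality, all negative moments of $\Lambda_\theta$ are bounded too, since $\Lambda_\theta=\mathbb E[e^{\langle\theta,N\rangle-\|\theta\|_F^2/2}\mid Y]$. Expand $x^\alpha y^{1-\alpha}$ to second order at $(1,1)$, and bound the remainder by Hölder's inequality:
$$\mathbb E[\Lambda_v^\alpha\Lambda_w^{1-\alpha}]=1+\frac{\alpha(\alpha-1)}2\,\mathbb E(\Lambda_v-\Lambda_w)^2+O(d^{-3/2}).$$
Writing $\mathrm{mmse}=\mathbb E(S-\mathbb E[S\mid Y])^2$, this gives
$$d\,D_\alpha(ZV,ZW)=\frac\alpha2\Big(\sum_m\|a_m\|^2-\mathrm{mmse}\Big)+O(d^{-1/2}).$$

It remains to show that $\mathrm{mmse}=\sum_m(1-\omega_m)\|a_m\|^2+o(1)$. The tail of $S$ is uniformly small in $L^2$, so we may assume that $a_m=0$ beyond a fixed order. For uniformity, it suffices to treat sequences along which every $a_m$ and every $\omega_m$ converge.

Denote the limit of $\omega_m$ by $\omega_m^*$. At most one of these limits lies in $(0,1)$. Put $u_m=(1-\omega_m^*)a_m$. The goal is now $\mathrm{mmse}=\langle a,u\rangle+o(1)$.

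**Step 2: upper bound on the error.** The tensor $\xi_m$ equals $p_m(N)/\sqrt{m!\,d}$, plus a constant, plus a fixed linear function of the $p_j(N)/\sqrt d$ with $j<m$ even. When $\omega_m^*>0$, define $\hat\xi_m$ by substituting the estimators of Lemma D.4. For $n=\infty$, substitute the exact power sums.

Since $n\ge cd^{m-1}$, the errors from orders $j<m$ are negligible. Thus
$$\mathbb E[\hat\xi_m\mid N]=\xi_m,\qquad\mathbb E\langle a_m,\hat\xi_m-\xi_m\rangle^2=\frac{1-\omega_m^*}{\omega_m^*}\|a_m\|^2+o(1).$$
At most one of these errors is non-negligible. So the estimator $\sum_m\omega_m^*\langle a_m,\hat\xi_m\rangle$ of $S$ has mean squared error
$$\sum_m\big[(1-\omega_m^*)^2+\omega_m^*(1-\omega_m^*)\big]\|a_m\|^2+o(1)=\langle a,u\rangle+o(1).$$

**Step 3: reduction to a Gaussian prior.** If every $\omega_m^*$ equals 1, the proof is complete. Otherwise, let $m_0$ be the first order with $\omega^*_{m_0}<1$. Then $n=O(d^{m_0-1})$, and $\omega_m^*=0$ for $m>m_0$.

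Apply Lemma D.1 with $A=m_0$ and $\varepsilon=1/2$. Choose $L$ larger than $m_0$ and than every order present in $S$. Since $\mu$ is symmetric, $\lambda(N)$ is an affine function $\lambda(\xi)$ of $\xi=(\xi_m)_{m\le L}$.

We claim that $\xi$ converges in total variation to a standard Gaussian vector. Let $\xi'$ be an independent standard Gaussian vector and $\sigma>0$. By the central limit theorem and Scheffé's lemma, $\xi+\sigma\xi'$ converges in total variation to $\sqrt{1+\sigma^2}\,\xi'$. By Lemma D.2, $\mathrm{TV}(\xi,\xi+\sigma\xi')\le C\sigma+o(1)$. Letting $\sigma\to0$ proves the claim.

Hence the law of $(\xi,Y)$ is within $o(1)$ in total variation of the following law $\mathbb J$: the vector $\xi$ is standard Gaussian, and given $\xi$, the matrix $Y/\sqrt d$ has law $q_{\lambda(\xi)}^{\otimes n}$.

**Step 4: lower bound on the error.** We use a Hellinger form of the van Trees argument (see Gill and Levit, 1995). Let $\mathbb J_t$ be the law of $(\xi-tu,Y)$ under $\mathbb J$. Shifting $\xi$ by $tu$ changes $\lambda_m$ by

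- zero if $m<m_0$,
- $t\kappa_{m_0}\sqrt{m_0!}\,d^{-(m_0-1)/2}u_{m_0}$ if $m=m_0$,
- $O(|t|\,d^{-(m-1)/2})$ if $m>m_0$.

The distance $H^2(\mathbb J,\mathbb J_t)$ is at most the squared distance between the two marginals of $\xi$, plus the largest squared distance between the conditional laws of $Y$. By Lemma D.1(a),
$$H^2(\mathbb J,\mathbb J_t)\le\frac{t^2}4\Big(\|u\|^2+\frac{\omega_{m_0}^*}{1-\omega_{m_0}^*}\|u_{m_0}\|^2+o(1)\Big)=\frac{t^2}4\big(\langle a,u\rangle+o(1)\big),$$
where the $o(1)$ does not depend on $t$.

Let $F$ be a bounded function and $T=\langle a,\xi\rangle-F(Y)$. The law of $T$ under $\mathbb J_t$ is that of $T-t\langle a,u\rangle$ under $\mathbb J$. Apply the first inequality of Lemma 3.1(a), divide by $t^2$, and let $t\to0$:
$$\langle a,u\rangle^2\le\big(\langle a,u\rangle+o(1)\big)\,\mathbb E_{\mathbb J}T^2.$$
So $\mathbb E_{\mathbb J}T^2\ge\langle a,u\rangle-o(1)$, uniformly in $F$.

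Finally, take $F$ to be $\mathbb E[S\mid Y]$, computed in the true model and clipped to $[-\tau,\tau]$. For fixed $\tau$, the fourth moment of $T$ is bounded under both the true law and $\mathbb J$. By Step 3, its second moments under the two laws differ by $o(1)$.

Clipping changes $\mathbb E[S\mid Y]$ by at most $(\mathbb ES^4)^{1/2}/\tau\le C/\tau$ in $L^2$. Letting $d\to\infty$ and then $\tau\to\infty$ gives $\mathrm{mmse}\ge\langle a,u\rangle-o(1)$. Together with Steps 1 and 2, this proves the theorem. ∎
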